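# Pricing with Patient Buyers and Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices to an adversarial stream of $T$ patient buyers, each of whom waits up to $\tau$ days for the lowest price. Koren, Livni and Mansour obtained regret $\tilde O(\tau^{1/3}T^{2/3})$ against the best fixed price. We ask what it costs to compete with the best of $N$ arbitrary price schedules, under which buyers may actually choose to wait.

The answer depends on what the seller learns about patience. If each buyer's patience can be narrowed down to $h$ possible values, we give an efficient algorithm with regret $\tilde O((h\tau\log N)^{1/3}T^{2/3})$. We prove that this is optimal up to logarithmic factors in $T$, once $N$ and $T/\log N$ exceed fixed polynomials in $\tau$. In particular, at long horizons the minimax regret against the best periodic sale is $\tilde\Theta(\tau^{1/3}T^{2/3})$ when patience is observed, and $\tilde\Theta(\tau^{2/3}T^{2/3})$ in the original model, where only revenue is observed.

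## 1 Introduction

In online pricing with patient buyers [10, 14], a seller publishes prices $\tau$ days ahead. Each day a buyer arrives with a private value and a private deadline. She finds the lowest price up to her deadline and pays it if it is within her value. Patience makes experiments expensive, since a single low price can reduce the payments of $\tau$ buyers. Koren, Livni and Mansour [14] treated this expense as a movement cost on the price interval. Their Slowly Moving Bandit (SMB) algorithm improved the regret against the best fixed price from $T^{3/4}$ to $T^{2/3}$.

Under a fixed price nobody gains by waiting, so this benchmark does not depend on patience at all. Yet patience is a standard reason to vary prices. A recurring sale can serve buyers who are willing to wait while the others pay in full [3]. A seller may also wish to follow a seasonal plan, or a rule based on forecasts. We therefore take as the benchmark the best of $N$ *experts*, each recommending an arbitrary sequence of prices.

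Slow movement does not apply directly to this problem. The experts' prices may jump, and two experts who agree today may disagree tomorrow. Treating the experts as unrelated arms with a switching cost gives regret polynomial in $N$. Running Exp4 [2] in long batches gives logarithmic dependence on $N$, but returns to the rate $T^{3/4}$, even when patience is observed.

Our first result recovers $T^{2/3}$ with logarithmic dependence on $N$. The algorithm follows one expert for a long epoch and explores by rounding that expert's prices down. It rounds finely most of the time and coarsely on rare occasions. This also gives a different proof of the pricing theorem of [14].

Our second result shows that the richer benchmark has a cost. Against a fixed price, the seller achieves $\tilde O(\tau^{1/3}T^{2/3})$ without knowing anyone's patience. Against schedules, not knowing it costs a further factor of $\tau^{1/3}$ at long horizons. This happens even if the only decisions are the day and the price of a periodic sale.

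### 1.1 Related Work

Feldman et al. [10] introduced the adversarial model and determined the rate $T^{2/3}$ for a finite set of fixed prices. The closest work to ours is [14], whose feedback model we use. SMB was later extended to general metrics [15], again with a fixed action as the benchmark.

Besbes and Lobel [3] showed that cyclic prices are optimal for a known stationary population of patient buyers. Learning time-varying prices has been studied for stochastic buyers by Zhang and Jasin [17] and by Mashiah, Attias and Mansour [16]. In our setting both the buyers and the schedules are adversarial.

For impatient buyers, the rate $T^{2/3}$ goes back to Kleinberg and Leighton [13], and Exp4 extends it to expert advice. Zuo [18] and Dai, Lin and Slivkins [6] recently obtained $\sqrt T$ rates by offering menus to such buyers. Zuo's estimator, like ours, reconstructs a function of bounded variation from its increments. It uses two observations of the same buyer, whereas we have one.

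Our algorithm draws on mini-batching [1], chaining under partial feedback [4], multilevel Monte Carlo [12], least-squares estimators for linear bandits [7], and iterative outlier removal [9]. The geometric frequencies of its discounts follow those of the moves of SMB.

Our lower bound uses the multi-scale random walk of Dekel et al. [8] and, as in [13], small bumps on a flat revenue curve. Using buyers to charge for a price change goes back to [10]. Gan [11] recently determined the logarithmic factor for unit switching costs; we do not optimize such factors here.

## 2 Setup and Formal Statement of Results

### 2.1 Pricing with Expert Advice

Fix a horizon $T\ge2$ and a maximal patience $\tau\ge1$. For a price sequence $\rho\in[0,1]^{T+\tau}$, write $\rho[s,t]=\min\{\rho_s,\dots,\rho_t\}$. Buyer $t$ has value $v_t\in[0,1]$ and patience $\tau_t\in\{0,\dots,\tau\}$. Her *window* is $[t,t+\tau_t]$, and she pays
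$$
b_t(\rho)=f_t\big(\rho[t,t+\tau_t]\big),\qquad\text{where } f_t(x)=x\,\mathbf 1\{x\le v_t\}.
$$
We will use the one-sided Lipschitz property
$$
f_t(x')\ge f_t(x)-(x-x')\qquad\text{for } x'\le x. \tag{1}
$$

There is a set $\mathcal E$ of $N\ge2$ experts, each identified with a price sequence. Initially the seller sees the first $\tau$ prices of every expert and posts $\rho_1,\dots,\rho_\tau$. On day $t$, the seller sees $e_{t+\tau}$ for every $e\in\mathcal E$ and posts $\rho_{t+\tau}$. The seller then observes the revenue $r_t=b_t(\rho)$ and a *hint* $H_t\subseteq\{0,\dots,\tau\}$, with $\tau_t\in H_t$ and $|H_t|\le h$.

When $h=1$, patience is observed. Taking $H_t=\{0,\dots,\tau\}$ and $h=\tau+1$ gives the feedback model of [14]. An oblivious adversary fixes the buyers, hints and experts, and
$$
\mathrm{Regret}=\max_{e\in\mathcal E}\sum_{t=1}^T b_t(e)-\mathbb E\Big[\sum_{t=1}^T b_t(\rho)\Big].
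$$

### 2.2 Results

**Theorem 1.** *There is an algorithm (Algorithm 1 in Section 4), running in time polynomial in $N$, $T$ and $\tau$, that guarantees*
$$
\mathrm{Regret}=O\big((h\tau\ln N)^{1/3}\,T^{2/3}\ln^{5/3}T\big).
$$

The dependence on each of $h$, $\tau$, $\ln N$ and $T$ is tight at long horizons.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\tau\ge3$, $1\le h\le\tau+1$, $N\ge2(h\tau)^2$ and $T\ge C_0(h\tau)^7\ln N$. Then there is a set of at most $N$ experts such that every seller, even one who knows the experts in advance, suffers*
$$
\mathrm{Regret}\ge c_0\Big(\frac{h\tau\ln N}{\ln\tau}\Big)^{1/3}\frac{T^{2/3}}{\ln T}
$$
*on some sequence of buyers and hints.*

Some condition on the horizon is necessary, since $(h\tau)^{1/3}T^{2/3}>T$ when $T<h\tau$. We do not determine the optimal rate below the stated horizon.

The hard experts are simple. A *periodic sale* posts a fixed sale price once every $P$ days, for some $P\le\tau$, and posts price $1$ otherwise.

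**Corollary 3.** *Let $\tau\ge3$ and $T\ge C_0\tau^{14}$. The minimax regret against the best periodic sale is $\tilde\Theta(\tau^{1/3}T^{2/3})$ if patience is observed, and $\tilde\Theta(\tau^{2/3}T^{2/3})$ if only revenue is observed.*

## 3 Overview of the approach and techniques

**Following one expert.** Suppose we aim for average regret $1/k$. Changing experts can spoil $\tau$ purchases, so we do it only once per epoch of about $\tau k$ days. We also need $k$ price levels. Ordinary importance weighting then estimates the average revenue in an epoch with variance of order $k$, which leads to $T^{3/4}$. To reach $T^{2/3}$, the variance must be nearly independent of $k$.

**Exploring by discounts.** We write an expert's revenue as a telescoping sum over dyadic roundings of its prices. Rounding down to precision $2^{-j}$ loses at most $2^{-j}$ per buyer, so we can afford it in about $2^j$ short slots of each epoch. This many samples offsets the importance weights of the $2^j$ prices at that precision.

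All these samples come from the same expert, which creates a second source of variance. That part depends only on the *increments* of $f_t$, and their absolute values have bounded sum at every precision.

**Unknown patience.** A purchase reveals the price paid, but it need not reveal the buyer's window. For each price, the corresponding increment is a linear function of $h$ known features of the expert. We estimate it by least squares, at the cost of a factor $h$ in the variance. Experts with unusual features would receive very large estimates, so we give them an optimistic default value.

**Buyers as penalties.** For the lower bound, we build buyers whose expected payment is an increasing or decreasing linear function of the minimum price in their window. Combining them imposes penalties on the seller. Every change in the sale price costs on average about $\tau$ times its size, and moving the sale day or adding another costs a constant.

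**Hiding the best sale.** We add a small bump to the revenue curve of buyers with one deadline, and subtract it for the preceding deadline. The two cancel unless the sale falls on exactly the right day. A random walk in the demand makes the bump detectable only by changing the sale. The seller must therefore sweep the price range repeatedly for each of $h$ possible days, paying about $\tau$ per sweep.

## 4 The Multi-Scale Discount Algorithm

Let $k=2^D\ge2$. For $0\le j\le D$, define the rounding
$$
\pi_j(x)=\min\{2^{-j}\lfloor2^jx\rfloor,\ 1-2^{-j}\},
$$
and apply it to sequences coordinatewise. It is nondecreasing, so it commutes with minima. Also $\pi_0=0$ and $x-2^{-j}\le\pi_j(x)\le x$. Moreover $\pi_i\circ\pi_j=\pi_i$ for $i\le j$, and $\pi_j(x)-\pi_{j-1}(x)\in\{0,2^{-j}\}$.

For $j\ge1$, let $\mathcal C_j$ be the set of the $n_j=2^{j-1}$ odd multiples of $2^{-j}$ in $(0,1)$. For $c\in\mathcal C_j$, define
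$$
\Delta_{t,c}=f_t(c)-f_t(c-2^{-j}),\qquad
\phi_{t,c}(e)=\big(\mathbf 1\{\pi_j(e[t,t+w])=c\}\big)_{w\in H_t}.
$$
Let $\theta_{t,c}\in\mathbb R^{H_t}$ have $\Delta_{t,c}$ in coordinate $\tau_t$ and zeros elsewhere. Then
$$
b_t(\pi_je)-b_t(\pi_{j-1}e)=\sum_{c\in\mathcal C_j}\langle\phi_{t,c}(e),\theta_{t,c}\rangle, \tag{2}
$$
and the only term that can be nonzero is the one indexed by
$$
c_{t,j}(e)=\pi_{j-1}\big(e[t,t+\tau_t]\big)+2^{-j}.
$$
Indeed, if the two roundings of $e[t,t+\tau_t]$ agree, both sides vanish. Otherwise the finer rounding equals $c_{t,j}(e)$. At each level at most one increment is negative, so
$$
-1\le\Delta_{t,c}\le2^{-j},\qquad\sum_{c\in\mathcal C_j}|\Delta_{t,c}|\le\tfrac32. \tag{3}
$$

We next define the kernels that transfer an observation of one expert to the others. Set $\Lambda=hk$, $\lambda=1/(hk^3)$ and $\gamma=\ln(1+hk^3)$. Given a distribution $q$ on $\mathcal E$ and a feature map $\phi=\phi_{t,c}$, write
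$$
A_S=\lambda I+\sum_{e\in S}q(e)\phi(e)\phi(e)^\top .
$$
Start with $S=\mathcal E$. While some $e\in S$ has $\phi(e)^\top A_S^{-1}\phi(e)>\Lambda$, delete the first such expert from $S$. For the final set $S$, put
$$
K(e,e')=\mathbf 1\{e,e'\in S\}\,\phi(e)^\top A_S^{-1}\phi(e').
$$
We denote the resulting set and kernel by $S_{t,c}$ and $K_{t,c}$. They depend only on $q$, the hint $H_t$, and the experts' prices.

> **Algorithm 1: Multi-Scale Discounts.**
>
> Set $n=k-1$, $B=(2n+1)\tau$ and $\eta=1/(3DB\Lambda)$. Start with $q$ uniform on $\mathcal E$. Divide time into epochs of $B$ days, and each epoch into $2n+1$ blocks of $\tau$ days. In each epoch:
>
> 1. Draw independently an expert $\hat e\sim q$, a fair bit $\beta\in\{0,1\}$, and a uniformly random sequence $J_1,\dots,J_n$ in which each $j\in\{1,\dots,D\}$ occurs $n_j$ times.
> 2. *Slot* $i$ consists of blocks $2i-1+\beta$ and $2i+\beta$. Post the prices $\pi_{J_i}\hat e$ for the days of slot $i$, and $\pi_D\hat e$ for the one remaining block.
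> 3. Let $I_i$ be the first block of slot $i$, and let $\mathcal T$ be the union of the first $2n$ blocks. With $u_{t,j}=K_{t,c_{t,j}(\hat e)}(\cdot,\hat e)\in\mathbb R^{\mathcal E}$, compute for $1\le j\le D$
> $$Z_j=\frac{2n}{n_j}\sum_{i:J_i=j}\ \sum_{t\in I_i}r_tu_{t,j}\;-\;\frac{2n}{n_{j-1}}\sum_{i:J_i=j-1}\ \sum_{t\in I_i}r_tu_{t,j},$$
> omitting the second term when $j=1$. Also compute
> $$Z_0(e)=\sum_{t\in\mathcal T}\sum_{j=1}^D\sum_{c\in\mathcal C_j}2^{-j}\,\mathbf 1\{e\notin S_{t,c}\}.$$
> 4. Set $Z=\sum_{j=0}^DZ_j$, multiply each $q(e)$ by $\exp(\eta Z(e))$, and normalize.

The seller can carry out these steps without knowing $\tau_t$. For $t\in I_i$, the buyer's window lies inside slot $i$, so $r_t=b_t(\pi_{J_i}\hat e)$. Terms with $r_t=0$ vanish. If $r_t>0$ and $J_i\in\{j-1,j\}$, then $c_{t,j}(\hat e)=\pi_{j-1}(r_t)+2^{-j}$. Finally, the update uses only buyers in $\mathcal T$, all of whom are observed before the first price of the next epoch is due.

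Theorem 1 will follow by tuning $k$ in the next bound.

**Theorem 4.** *Algorithm 1 guarantees*
$$
\mathrm{Regret}=O\Big(Dh\tau k^2\ln N+\frac{D\gamma T}{k}\Big).
$$

We first record the properties of the kernels. The proof is in Section 4.4.

**Lemma 5.** *The set $S$ and the kernel $K$ satisfy:*

*(a) $q(\mathcal E\setminus S)\le\gamma/k$;*

*(b) $|K(e,e')|\le\Lambda$ for all $e,e'$;*

*(c) $\sum_{e,e'}q(e)q(e')K(e,e')^2\le h$;*

*(d) for every $e\in S$ and every vector $\theta$,*
$$
\Big|\sum_{e'}q(e')K(e,e')\langle\phi(e'),\theta\rangle-\langle\phi(e),\theta\rangle\Big|\le\frac{\|\theta\|_2}{k}.
$$

In Sections 4.1 and 4.2 we fix a complete epoch and condition on all earlier epochs. Write $G(e)=\sum_{t\in\mathcal T}b_t(\pi_De)$.

### 4.1 The cost of the discounts

**Lemma 6.** *For every outcome of the random draws, $\sum_{t\in\mathcal T}r_t\ge G(\hat e)-\frac32D\tau$.*

*Proof.* The windows of buyers in $\mathcal T$ lie inside the epoch. In slot $i$, the posted prices are between $\pi_D\hat e-2^{-J_i}$ and $\pi_D\hat e$. By (1), the revenue lost on a buyer is at most the sum of $2^{-J_i}$ over the slots that meet her window. Each slot meets at most $3\tau$ windows. The total loss is therefore at most $3\tau\sum_jn_j2^{-j}=\frac32D\tau$. ∎

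### 4.2 Bounding the bias and variance

Let $g_{t,j}=b_t(\pi_j\hat e)-b_t(\pi_{j-1}\hat e)$. Since $\Pr[J_i=j]=n_j/n$ and $b_t(\pi_0\hat e)=0$, we have for $j\ge1$
$$
\mathbb E[Z_j\mid\hat e,\beta]=2\sum_{i=1}^n\sum_{t\in I_i}g_{t,j}u_{t,j}. \tag{4}
$$
Since only the term $c=c_{t,j}(\hat e)$ contributes to (2),
$$
g_{t,j}u_{t,j}=\sum_{c\in\mathcal C_j}\langle\phi_{t,c}(\hat e),\theta_{t,c}\rangle\,K_{t,c}(\cdot,\hat e). \tag{5}
$$

The estimate $Z$ is nearly optimistic for every expert, and nearly unbiased on average.

**Lemma 7.** *For every expert $e$,*
$$
\mathbb E[Z(e)]\ge G(e)-\frac{3DB}{2k},\qquad
\mathbb E[q\cdot Z]\le q\cdot G+\Big(\frac32+2\gamma\Big)\frac{DB}{k}.
$$

*Proof.* Each $t\in\mathcal T$ belongs to $\bigcup_iI_i$ for exactly one value of $\beta$, and no other day does. Thus (4) gives $\mathbb E[Z_j\mid\hat e]=\sum_{t\in\mathcal T}g_{t,j}u_{t,j}$.

Now average (5) over $\hat e\sim q$. By Lemma 5(d) and (3), $\mathbb E[g_{t,j}u_{t,j}(e)]$ is within $3/(2k)$ of
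$$
\sum_{c\in\mathcal C_j}\mathbf 1\{e\in S_{t,c}\}\langle\phi_{t,c}(e),\theta_{t,c}\rangle .
$$
Sum over $t$ and $j$, add $Z_0$, and telescope (2). This shows that $\mathbb E[Z(e)]$ is within $3DB/(2k)$ of $G(e)+\Gamma(e)$, where
$$
\Gamma(e)=\sum_{t\in\mathcal T}\sum_{j=1}^D\sum_{c\in\mathcal C_j}\mathbf 1\{e\notin S_{t,c}\}\big(2^{-j}-\langle\phi_{t,c}(e),\theta_{t,c}\rangle\big).
$$
By (3), $\Gamma\ge0$. By (3) and Lemma 5(a), $q\cdot\Gamma\le BD(\frac12+\frac32)\gamma/k$. Both claims follow. ∎

The next lemma is the main step. After normalization by the epoch length, the second moment depends on $k$ only through $D=\log_2k$.

**Lemma 8.** *We have $|Z(e)|\le1/\eta$ for all $e$, and $\mathbb E[q\cdot Z^2]\le11D^2hB^2$.*

*Proof.* By Lemma 5(b), $|Z_j(e)|\le4n\tau\Lambda\le2B\Lambda$ for $j\ge1$. Also $0\le Z_0\le DB/2$. This proves the first claim.

For the second, use the norm $\|y\|^2=\sum_eq(e)y(e)^2$ and fix $j\ge1$. Summing over the possible values of $c_{t,j}(\hat e)$, and using Lemma 5(c) and (3), we get
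$$
\mathbb E\|u_{t,j}\|^2\le n_jh,\qquad
\mathbb E\|g_{t,j}u_{t,j}\|^2\le h\sum_{c\in\mathcal C_j}\Delta_{t,c}^2\le\tfrac32h .
$$
The sum in (4) has $n\tau$ terms. By Cauchy–Schwarz, the conditional mean of $Z_j$ therefore has second moment at most $6n^2\tau^2h$.

We turn to the deviation from that mean. For vectors $y_1,\dots,y_n$ and a uniformly random $m$-subset $Q$ of the indices, the variance formula for sampling without replacement gives
$$
\mathbb E\Big\|\frac nm\sum_{i\in Q}y_i-\sum_{i=1}^ny_i\Big\|^2\le\frac nm\sum_{i=1}^n\|y_i\|^2 .
$$
Given $\hat e$ and $\beta$, the deviation of $Z_j$ is twice the difference of two such errors. They have $m=n_l$ and $y_i=\sum_{t\in I_i}b_t(\pi_l\hat e)u_{t,j}$, for $l=j$ and $l=j-1$ respectively; the second is absent if $j=1$. In both cases $\mathbb E\|y_i\|^2\le\tau^2n_jh$. The deviation thus has second moment at most $8(1+2)n^2\tau^2h$.

Altogether, $\mathbb E\|Z_j\|^2\le30n^2\tau^2h\le7.5\,hB^2$. The triangle inequality now gives
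$$
\mathbb E\|Z\|^2\le\big(DB\sqrt{7.5h}+DB/2\big)^2\le11D^2hB^2 .\qquad∎
$$

### 4.3 Concluding the proof

We use the second-order bound for multiplicative weights ([5]; see [14, Lemma 11]). If $q$ starts uniform and is updated as in step 4 with vectors $Z\le1/\eta$, then for every expert $e$,
$$
\sum_{\text{epochs}}\big(Z(e)-q\cdot Z\big)\le\frac{\ln N}{\eta}+\eta\sum_{\text{epochs}}q\cdot Z^2 .
$$

*Proof of Theorem 4.* All sums below run over the at most $T/B$ complete epochs. Note that $k\tau\le B\le2k\tau$. Fix an expert $e$. Rounding it to $\pi_De$ loses at most $T/k$ by (1). The last blocks of the epochs contain at most $T/k$ buyers, and an incomplete epoch contains at most $B$. Hence
$$
\sum_{t=1}^Tb_t(e)\le\sum_{\text{epochs}}G(e)+\frac{2T}k+B .
$$
By Lemma 6, the seller's expected revenue is at least $\mathbb E\sum q\cdot G-3DT/(2k)$. By Lemmas 7 and 8 and the second-order bound,
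$$
\mathbb E\sum_{\text{epochs}}\big(G(e)-q\cdot G\big)\le\frac{\ln N}\eta+11\eta D^2hBT+(3+2\gamma)\frac{DT}k .
$$
Finally, $1/\eta\le6Dh\tau k^2$ and $11\eta D^2hBT=11DT/(3k)$. Adding the bounds proves the theorem. ∎

*Proof of Theorem 1.* If $h\tau\ln N\ge T$, the bound is trivial. Otherwise, take the smallest power of two $k\ge2$ with $k^3\ge T\ln T/(h\tau\ln N)$. Then $D$ and $\gamma$ are $O(\ln T)$, and Theorem 4 gives the claim. ∎

**Remark.** The assumption $\tau_t\in H_t$ was used only in (2). There it suffices that some $w\in H_t$ satisfies $e[t,t+w]=e[t,t+\tau_t]$ for all experts. For constant experts we can therefore use $H_t=\{0\}$, whatever the patience. With the constants $0,1/T,\dots,1$ as experts, this recovers the $\tilde O(\tau^{1/3}T^{2/3})$ bound of [14].

### 4.4 Additional technical proofs

*Proof of Lemma 5.* Let $d\le h$ be the dimension of the features. Deleting $e$ multiplies $\det A_S$ by
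$$
1-q(e)\phi(e)^\top A_S^{-1}\phi(e)\le\exp(-\Lambda q(e)).
$$
The initial determinant is at most $(1+\lambda)^d$ by Hadamard's inequality, and the final one is at least $\lambda^d$. So $\Lambda\,q(\mathcal E\setminus S)\le h\ln(1+1/\lambda)$, which is (a).

Part (b) follows from the stopping rule and Cauchy–Schwarz. The sum in (c) equals $\operatorname{tr}[(I-\lambda A_S^{-1})^2]$, and the eigenvalues of $I-\lambda A_S^{-1}$ lie in $[0,1]$.

The sum in (d) equals $\phi(e)^\top(I-\lambda A_S^{-1})\theta$. The error is thus
$$
\lambda\,|\phi(e)^\top A_S^{-1}\theta|\le\sqrt{\lambda\Lambda}\,\|\theta\|_2=\|\theta\|_2/k .\qquad∎
$$

## 5 A Matching Lower Bound

In this section we prove Theorem 2 and Corollary 3. The notation is independent of Section 4.

Let $L=\lfloor(\tau+1)/4\rfloor$, so that $(\tau+1)/7\le L\le\tau/3$. Replacing $h$ by $\min\{h,L\}$ changes it by a factor of at most $7$, so we assume $h\le L$.

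The game has $n+1$ *periods* of $P=2L$ days. The first $L$ days of a period are *early*. For $d\in[h]$, day $L+d$ of a period is its *deadline $d$*. Set
$$
M=16hL^2,\qquad\omega=\lfloor\log_2n\rfloor+1,\qquad\epsilon=\frac{(h/n)^{1/3}}{14\,\omega}.
$$
We assume $n\ge8h^4M^3$. Then $\epsilon\le1/(5hM)$, and since $n\ge2^{15}$, also $\epsilon n\ge2$.

Divide $[\frac14,\frac12]$ into $M$ equal intervals, and let $\psi_z$ be the tent function of height $1$ supported on interval $z$. Then
$$
\sum_z\psi_z(x)\le1,\qquad\sum_z|\psi_z(x)-\psi_z(y)|\le8M|x-y| .
$$
For each $\chi=(a,z)\in[h]\times[M]$ there is an expert $e^\chi$. It posts the midpoint of interval $z$ on deadline $a$ of every period, and price $1$ on all other days. These experts are periodic sales.

**Theorem 9.** *There is a joint distribution of $\chi$, buyers and hints under which every seller's expected revenue is below that of $e^\chi$ by at least $\epsilon nL/768$. All windows lie within the $n+1$ periods.*

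All values in the construction lie in $\{0\}\cup[\frac14,1]$. Consequently $b_t(\rho)\le b_t(\bar\rho)$, where $\bar\rho_s=\max\{\rho_s,\frac14\}$. Let $m_i$ be the minimum of $\bar\rho$ over period $i$.

### 5.1 Penalizing changes in the sale

For each day $s$, and each early day $t$, of a period $i\le n$, define
$$
F_s=1-\bar\rho_s-\big(\bar\rho[s+1,s+P-1]-\max\{\bar\rho_s,\bar\rho_{s+P}\}\big)_+,\qquad
F'_t=\big(\bar\rho[t,iP]-m_{i+1}\big)_+ .
$$
These quantities are nonnegative, and they vanish when $\rho$ is one of the experts. Let $\mathrm{Pen}=\sum_sF_s+\sum_tF'_t$.

Call $s$ a *sale day* if $\rho_s\le\frac12$. Call a period *plain* if it has at most one sale day. Define $X_i$ as follows:

- If period $i$ is not plain, $X_i$ is its number of sale days.
- If periods $i-1$ and $i$ each have exactly one sale day, in different positions, then $X_i=1$.
- Otherwise $X_i=0$.

Let $V_1=0$ and $V_i=|m_i-m_{i-1}|$ for $i\ge2$. The *effort* of period $i$ is $X_i+LV_i$. We first show that the seller pays for effort, and later that learning requires it.

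**Lemma 10.** *For every price sequence, $\sum_{i\le n}(X_i+LV_i)\le8\,\mathrm{Pen}+L$.*

*Proof.* Let $\Phi_i$ be the sum of $F_s$ over period $i$, with $\Phi_0=0$. If there is a sale day strictly between $s$ and $s+P$, then
$$
F_s\ge1-\max\{\bar\rho_s,\tfrac12\}. \tag{6}
$$
In a period that is not plain, apply (6) to every sale day but the last. This gives $\Phi_i\ge(X_i-1)/2\ge X_i/4$.

Next, suppose periods $i-1$ and $i$ have unique sale days $s$ and $s'\ne s+P$. There are three cases:

- If $s'<s+P$, then $F_s\ge\frac12$ by (6).
- If $s'>s+P$ and $\bar\rho_{s+P}\le\frac34$, then $F_{s+P}\ge\frac14$ by (6).
- If $\bar\rho_{s+P}>\frac34$, then $F_s\ge\frac12-\frac14$ by its definition.

Thus $X_i\le4(\Phi_{i-1}+\Phi_i)$ always, and $\sum_iX_i\le8\sum_sF_s$.

Finally, $F'_t\ge(m_i-m_{i+1})_+$ on each of the $L$ early days of period $i$. The total increase of $m_1,\dots,m_n$ exceeds the total decrease by at most $1$. Hence $L\sum_iV_i\le2\sum_tF'_t+L$. ∎

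### 5.2 Constructing the buyers

Both penalties are linear in window minima:
$$
\begin{aligned}
-F_s&=-1+\bar\rho[s,s]+\bar\rho[s+1,s+P-1]-\bar\rho[s,s+P-1]-\bar\rho[s+1,s+P]+\bar\rho[s,s+P],\\
-F'_t&=\bar\rho[t,(i+1)P]-\bar\rho[t,iP].
\end{aligned}
$$
So $-\mathrm{Pen}$ is a constant plus a sum of terms $\pm\bar\rho[s,s']$. At most seven terms begin on any day, and each has $s'-s\le4L-1\le\tau$.

Draw $\chi=(a,z)$ uniformly. Independently, draw the multi-scale random walk of [8]. That is, let $p(i)$ be $i$ with its lowest nonzero binary digit cleared, and set
$$
W_0=0,\qquad W_i=W_{p(i)}+\xi_i,
$$
where the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma=1/(8\omega)$.

Each $W_i$ with $i\le n$ is a sum of at most $\omega$ increments. Therefore
$$
\Pr\Big[\max_{i\le n}|W_i|>\tfrac12\Big]\le2n\exp(-8\omega)\le\tfrac18. \tag{7}
$$
Each integer lies in at most $\omega$ of the intervals $(p(i),i]$, $i\le n$, because their lengths are powers of two and intervals of equal length are disjoint. Let $U_i$ be $\frac12+W_i$ clipped to $[0,1]$.

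Given $\chi$ and $W$, the buyers are independent. Each day's buyer has one of eight equally likely *kinds*. One kind is assigned to each term that begins on that day. One is a *shopper*, if the day is early in a period $i\le n$. Any remaining kinds have value $0$ and patience $0$.

**Penalty buyers.** The buyer for a term $\pm\bar\rho[s,s']$ has window $[s,s']$. For a plus sign, her value is $1$ with probability $\frac13$ and $0$ otherwise. For a minus sign, $\Pr[v\ge x]=(1-x)/(3x)$ on $[\frac14,1]$. At a price $x\in[\frac14,1]$, her expected payment is $x/3$ or $(1-x)/3$, respectively.

**Shoppers.** A shopper's window ends at one of the $h$ deadlines of her period $i$. For $d\in[h]$ and $x\in[\frac14,1]$,
$$
\Pr[\text{deadline }d,\ v\ge x]=\frac1{16x}\Big(\frac1h+U_i\,\mathbf 1\{d=h,\ x\le\tfrac12\}+\epsilon\psi_z(x)\big(\mathbf 1\{d=a\}-\mathbf 1\{d=a-1\}\big)\Big). \tag{8}
$$
With the remaining probability, she has value $0$ and deadline $h$.

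This is a valid distribution. The right side of (8) is nonnegative and left-continuous. It is nonincreasing because $\epsilon(x|\psi_z'(x)|+\psi_z(x))\le5M\epsilon\le1/h$. Its sum over $d$ at $x=\frac14$ is at most $\frac12$.

A shopper's hint lists her $h$ possible patience values. Every other buyer's hint reveals her patience.

For an early day $t$, let $x_{t,d}$ be the minimum of $\bar\rho$ from $t$ to deadline $d$ of the same period. Define
$$
\mathrm{Hit}_\chi=\frac1{nL}\sum_t\psi_z(x_{t,a}),
$$
summing over the early days of periods $1,\dots,n$. Then $0\le\mathrm{Hit}_\chi\le1$ and $\sum_\chi\mathrm{Hit}_\chi\le h$.

**Lemma 11.** *For every seller,*
$$
\mathbb E\sum_t\big(b_t(e^\chi)-b_t(\rho)\big)\ge\mathbb E\Big[\frac{\mathrm{Pen}}{24}+\frac{\epsilon nL}{128}(1-\mathrm{Hit}_\chi)\Big].
$$

*Proof.* Bound $b_t(\rho)$ by $b_t(\bar\rho)$. Given $\chi$ and $W$, each buyer is independent of the prices in her window, since they are posted before she is observed. We may therefore replace each payment by its mean at those prices.

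The penalty buyers contribute a constant minus $\mathrm{Pen}/24$, and $e^\chi$ has zero penalty. By (8), a shopper's mean payment is at most $(1+U_i+\epsilon\psi_z(x_{t,a}))/16$ under $\bar\rho$. Under $e^\chi$ it equals $(1+U_i+\epsilon)/16$. Shoppers occur with probability $\frac18$, and the claim follows. ∎

### 5.3 Bounding the information

By conditioning on its random bits, assume that the seller is deterministic. Since $P-1\le\tau$, all prices of a period are fixed before any of its buyers is observed.

For a shopper on day $t$, split the deadlines into maximal *runs* on which the minimum of $\rho$, from $t$ to the deadline, is constant. If her deadline is $d$ and $v\ge x_{t,d}$, her *outcome* is the run containing $d$. Otherwise her outcome is $\bot$. The outcome determines her payment.

Summing (8) over a run $R=\{d_1,\dots,d_2\}$, with $x=x_{t,d_1}$, gives
$$
\Pr[R]=\frac1{16x}\Big(\frac{|R|}h+U_i\,\mathbf 1\{d_2=h,\ x\le\tfrac12\}+\epsilon\psi_z(x)\big(\mathbf 1\{a=d_1\}-\mathbf 1\{a=d_2+1\}\big)\Big). \tag{9}
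$$
Only runs with $x\le\frac12$ have probabilities that depend on $\chi$ or $W$. There are at most as many such runs as there are sale days in the period.

If period $i$ has exactly one sale day, in position $s\in[P]$, set
$$
a_i=\max\{1,s-L\},\qquad\mu_i^\chi=\epsilon\,\mathbf 1\{a=a_i\}\,\psi_z(m_i).
$$
For all other periods, and for $i=0$, set $\mu_i^\chi=0$. In a plain period, the only possible run with $x\le\frac12$ is $\{a_i,\dots,h\}$, and it has $x=m_i$. So in a plain period, (9) depends on $\chi$ and $W$ only through $U_i+\mu_i^\chi$.

**An auxiliary game.** Put $Y_i=W_i+\mu_i^\chi$, and let $\hat U_i$ be $\frac12+Y_i$ clipped to $[0,2]$. The auxiliary game draws shoppers' outcomes directly from (9), with $\hat U_i$ in place of $U_i+\mu_i^\chi$ in plain periods, and in place of $U_i$ in the other periods. The run probabilities sum to at most $(3+\epsilon)/4$, so $\bot$ has probability at least $\frac15$.

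Let $Q_\chi$ be the law of this game for a fixed $\chi$. Let $Q_0$ be its law when all bump terms, including $\mu_i^\chi$, are set to zero. Given $\chi$ and any $W$ with $\max_i|W_i|\le\frac12$, the real and auxiliary games have the same distribution of prices.

The *record* of period $i$ consists of $Y_i$, the buyers' kinds, the values of the non-shoppers, and the shoppers' outcomes. The records before period $i$ determine its prices.

Let $\nu$ be the largest $i\in\{0,\dots,n\}$ such that the first $i$ periods have total effort at most $\epsilon nL$. The event $\{i\le\nu\}$ is determined by the records before period $i$. Let $\mathrm{KL}_\chi$ be the relative entropy of $Q_0$ with respect to $Q_\chi$, restricted to the records of periods $1,\dots,\nu$.

**Lemma 12.** $\displaystyle\frac1{hM}\sum_\chi\mathrm{KL}_\chi\le\frac18$.

*Proof.* Given the earlier records, $Y_i$ is Gaussian with variance $\sigma^2$. Its mean is $Y_{p(i)}$ under $Q_0$, and $Y_{p(i)}+\mu^\chi_i-\mu^\chi_{p(i)}$ under $Q_\chi$. The chain rule gives
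$$
\mathrm{KL}_\chi=\mathbb E_{Q_0}\sum_{i\le\nu}\Big(\frac{(\mu^\chi_i-\mu^\chi_{p(i)})^2}{2\sigma^2}+\kappa_i^\chi\Big), \tag{10}
$$
where $\kappa_i^\chi$ is the conditional relative entropy of the rest of the record, given $Y_i$ and the earlier records.

*The Gaussian terms.* Since $\sum_\chi\mu_i^\chi\le\epsilon$, the sum $\sum_\chi|\mu_i^\chi-\mu_{i-1}^\chi|$ is always at most $2\epsilon$, and at most $\epsilon$ for $i=1$.

Suppose $i\ge2$ and $X_{i-1}=X_i=0$. Then both periods are plain, and their sale days have the same position if both exist. A period without a sale day has all tents vanishing at its minimum. The sum is then at most $\epsilon\sum_z|\psi_z(m_i)-\psi_z(m_{i-1})|\le8M\epsilon V_i$. By the definition of $\nu$,
$$
\sum_\chi\sum_{i\le\nu}|\mu_i^\chi-\mu_{i-1}^\chi|\le\epsilon\Big(1+\sum_{i\le\nu}(4X_i+8MV_i)\Big)\le\epsilon(1+8M\epsilon n)\le9M\epsilon^2n .
$$
Now telescope $\mu^\chi_i-\mu^\chi_{p(i)}$ over $(p(i),i]$, and use $|\mu^\chi_i-\mu^\chi_{p(i)}|\le\epsilon$. Each consecutive difference is counted at most $\omega$ times, so
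$$
\sum_\chi\sum_{i\le\nu}\frac{(\mu^\chi_i-\mu^\chi_{p(i)})^2}{2\sigma^2}\le\frac{9\omega M\epsilon^3n}{2\sigma^2}=288\,\omega^3M\epsilon^3n. \tag{11}
$$

*The remaining terms.* In a plain period, $\kappa_i^\chi=0$. In any other period, only the shoppers contribute. For each shopper we use the bound $\mathrm{KL}(u\|u')\le\sum_o(u_o-u'_o)^2/u'_o$.

By (9), a run is perturbed only if $a\in\{d_1,d_2+1\}$. The perturbation has size $\epsilon\psi_z(x)/(16x)$, and the run's probability is at least $\frac4{5h}\cdot\frac1{16x}$. Since $x\ge\frac14$, the run contributes at most $\frac5{16}h\epsilon^2\psi_z(x)$.

At most two runs are perturbed, and if there are two, the signs are opposite. Hence $\bot$ contributes at most $\frac5{16}\epsilon^2\psi_z(x)$ for each perturbed run.

Each run is perturbed for at most two values of $a$, and at most $X_i$ runs have $x\le\frac12$. Summing over $\chi$ and over the at most $L$ shoppers gives $\sum_\chi\kappa_i^\chi\le2Lh\epsilon^2X_i$. Thus
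$$
\sum_\chi\sum_{i\le\nu}\kappa_i^\chi\le2L^2h\epsilon^3n\le M\epsilon^3n. \tag{12}
$$

By (10), (11) and (12), the average of $\mathrm{KL}_\chi$ is at most $289\,\omega^3\epsilon^3n/h=289/14^3<\frac18$. ∎

### 5.4 Concluding the proof

*Proof of Theorem 9.* Let $A_\chi$ be the event that $\nu=n$ and $\mathrm{Hit}_\chi\ge\frac12$. It depends only on the prices, and it is determined by the records up to $\nu$. Since $\sum_\chi\mathrm{Hit}_\chi\le h$, the average of $Q_0(A_\chi)$ over $\chi$ is at most $2/M\le\frac18$.

By Lemma 12 and the inequalities of Pinsker and Jensen, the average of $Q_\chi(A_\chi)$ is at most $\frac18+\frac14$. By (7), the event $A_\chi$ has probability at most $\frac12$ in the real game.

If $\nu<n$, then Lemma 10 and $\epsilon n\ge2$ give $\mathrm{Pen}\ge\epsilon nL/16$. So outside $A_\chi$, the nonnegative quantity on the right side of Lemma 11 is at least $\min\{\frac1{384},\frac1{256}\}\,\epsilon nL$. Its expectation is therefore at least $\epsilon nL/768$. ∎

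*Proof of Theorem 2.* We use the standard device of concatenating independent instances. Since $hM\le2(h\tau)^2\le N$, the integer $\ell=\lfloor\ln N/\ln(hM)\rfloor$ is at least $1$. It satisfies $\ell\le\ln N$ and $\ell=\Omega(\ln N/\ln\tau)$.

Set $n=\lfloor T/(2L\ell)\rfloor-1$. For large enough $C_0$, we have $n\ge T/(4L\ell)$ and $n\ge2^{15}h^7L^6=8h^4M^3$.

Concatenate $\ell$ independent copies of the construction, and fill any remaining days with buyers of value $0$. Take as experts all $(hM)^\ell\le N$ concatenations of the schedules $e^\chi$, extended by price $1$.

No window crosses between copies. Given the earlier copies, the seller's play in the next one is a valid strategy for the game of Theorem 9. The expert that uses the correct $\chi$ in each copy therefore beats the seller, in expectation, by at least
$$
\frac{\ell\,\epsilon nL}{768}=\Omega\Big(\frac{(hL\ell)^{1/3}\,T^{2/3}}{\ln T}\Big).
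$$
Some realization of the buyers and hints forces at least this much regret. ∎

*Proof of Corollary 3.* By (1), rounding the sale price down to a multiple of $1/T$ loses at most $1$ in total. This leaves at most $\tau^2(T+1)$ periodic sales. Theorem 1, with $h=1$ and with $h=\tau+1$, gives the two upper bounds.

For the lower bounds, apply Theorem 9 with $n=\lfloor T/(2L)\rfloor-1$, which meets the condition on $n$ when $C_0$ is large enough. With $h=1$, every buyer's patience is revealed, and the regret is $\Omega(\tau^{1/3}T^{2/3}/\ln T)$. With $h=L$, the regret is $\Omega(\tau^{2/3}T^{2/3}/\ln T)$, and this holds in particular for sellers who ignore the hints. ∎
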